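\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for a proximal safeguarded augmented Lagrangian method for nonsmooth DC~problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Kanzow and Neder for their proximal safeguarded augmented Lagrangian method, which minimizes a difference of convex (DC) functions under convex constraints. The algorithm and the assumptions are unchanged. In terms of a constraint residual, a single merit function decreases whether or not the penalty parameter is raised. A single variational inequality then yields feasibility, bounded multipliers and the generalized Karush-Kuhn-Tucker (KKT) conditions. The argument also shows, without any constraint qualification, that all accumulation points are feasible and that at least one is critical.
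\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x):=g(x)-h(x)\quad\text{s.t.}\quad Ax=b,\ c(x)\le 0,\ x\in C. \tag{P}
\end{equation}
Here $g,h,c_1,\dots,c_m:\R^n\to\R$ are convex and possibly nonsmooth, $A\in\R^{p\times n}$, $b\in\R^p$, and $C\subseteq\R^n$ is nonempty, closed and convex. Inequalities, maxima and minima of vectors are taken componentwise.

Many methods for such problems go back to the DC~Algorithm, which linearizes $h$ at the current iterate (see the survey~\cite{LeThi2018}). Kanzow and Neder~\cite{KN} combine this linearization with a safeguarded augmented Lagrangian~\cite{Birgin2014} and a proximal term with an adaptive weight. Their method, psALMDC, solves one convex subproblem per iteration. Their main theorem assumes bounded iterates and a nonempty feasible set. If the penalty parameters stay bounded, every accumulation point belongs to a generalized KKT~point. Otherwise some accumulation point is feasible and, under a modified Slater condition, belongs to a generalized KKT~point. These KKT~points are limits of subsequences of the primal-dual iterates.

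The only earlier proof that we know of is the one in~\cite{KN}. Its descent estimate applies only while the penalty parameter is constant. The parameter update therefore has to be analyzed before the steps are known to vanish, which takes six nested cases. Bounded and unbounded parameters are then treated separately, the latter by passing to the limit in the optimality condition under four different scalings. The multiplier bound rests on the equivalence of three constraint qualifications, proved in an appendix.

Our aim is a simpler proof of the full theorem. We first show, by one telescoping sum, that $x^{k+1}-x^k\to0$ however the parameters grow. After that, the parameter update takes a few lines, and the rest follows by inserting test points into one inequality. No result of~\cite{KN} is assumed.

The individual devices are known. The representation of the augmented Lagrangian by slack variables is classical~\cite{Rockafellar1973,Bertsekas1982}, and De~Marchi et al.~\cite{DeMarchi2023} keep the slack variables in a safeguarded method. Zhang et al.~\cite[proof of Lemma~3.3]{Zhang2026} obtain a monotone quantity by shifting a quadratic penalty function and dividing it by the penalty parameter. A similar scaling is used for the extended sequential quadratic method~\cite{Auslender2013,ZhangPongXu}. Bounding multipliers by means of a Slater point is standard; see Kong, Melo and Monteiro~\cite{Kong2023} for a proximal augmented Lagrangian method. Finally, some observations of~\cite{KN} reappear here and are credited where they occur. Our contribution is to combine these devices for psALMDC. The point is that its multiplier safeguard, its progress test and its multiplier update can all be expressed through the same residual.

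Section~\ref{sec:prelim} lists the facts from convex analysis that we use and the relevant notions of stationarity. Section~\ref{sec:alg} states the algorithm and proves the theorem. Section~\ref{sec:concl} compares the two proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2:=x^TQx$, and $\to_J$ denotes convergence along an infinite index set $J$.

\subsection{Basics from convex analysis}

Let $\partial$ denote the convex subdifferential and $N_S(x)$ the normal cone to a convex set $S$ at $x\in S$. The following facts can be found in \cite[Corollary~10.1.1 and Theorems~23.4, 23.8, 24.4, 24.7, 27.4]{Rockafellar1970}.

\begin{theorem}\label{thm:basics}
Let $\psi,\psi_1,\dots,\psi_j:\R^n\to\R$ be convex, and let $S\subseteq\R^n$ be convex.
\begin{itemize}
\item[(i)] The function $\psi$ is continuous. The map $\partial\psi$ has nonempty values and a closed graph, and it sends bounded sets to bounded sets.
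\item[(ii)] If $t_1,\dots,t_j\ge0$ and $\bar x$ minimizes $\sum_i t_i\psi_i$ over $S$, then $0\in\sum_i t_i\partial\psi_i(\bar x)+N_S(\bar x)$.
\end{itemize}
\end{theorem}

If, in addition, $q$ is differentiable and $\bar x$ minimizes $\psi+q$ over $S$, then
\begin{equation}\label{eq:firstorder}
\psi(x)-\psi(\bar x)+\nabla q(\bar x)^T(x-\bar x)\ge0\qquad\forall x\in S.
\end{equation}
To see this, compare $\bar x$ with $\bar x+t(x-\bar x)$, use the convexity of $\psi$, divide by $t$ and let $t\downarrow0$.

\subsection{Optimality conditions}

Let $\ell(x):=Ax-b$, and let $X$ be the feasible set of~\eqref{eq:P}. Following~\cite{KN}, we call $(x^*,\lambda^*,\mu^*)\in X\times\R^m_+\times\R^p$ a \emph{generalized KKT~point} if $\lambda_i^*c_i(x^*)=0$ for all $i$ and
\begin{equation}\label{eq:KKT}
\partial h(x^*)\cap\Big(\partial g(x^*)+\{A^T\mu^*\}+\sum_{i=1}^m\lambda_i^*\partial c_i(x^*)+N_C(x^*)\Big)\neq\emptyset .
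\end{equation}
A point $x^*\in X$ is \emph{critical} if $\partial h(x^*)\cap(\partial g(x^*)+N_X(x^*))\ne\emptyset$.

\section{The algorithm and its convergence}\label{sec:alg}

Given an iterate $x^k$ and a subgradient $s^k\in\partial h(x^k)$, put
\begin{align*}
f_k(x)&:=g(x)-h(x^k)-(s^k)^T(x-x^k),\\
L^{(k)}_\rho(x,u,v)&:=f_k(x)+v^T\ell(x)+\frac\rho2\|\ell(x)\|^2+\frac1{2\rho}\big(\|\max\{0,u+\rho c(x)\}\|^2-\|u\|^2\big).
\end{align*}
Then $f_k$ is convex, $f_k\ge f$ and $f_k(x^k)=f(x^k)$. The following method is \cite[Algorithm~3.1]{KN}.

\begin{algorithm}[psALMDC]\label{alg}\leavevmode
\begin{itemize}
\item[(S.0)] Fix symmetric matrices $Q_k\in\R^{n\times n}$, $k\in\N_0$, whose eigenvalues lie in an interval $[\underline\lambda,\overline\lambda]\subseteq(0,\infty)$. Choose $x^0\in\R^n$, $u^0\in\R^m_+$, $v^0\in\R^p$, $\sigma_0,\epsilon_0>0$, $M,N\in\N$ with $N<M$, $\alpha,\beta,\gamma,\theta\in(0,1)$ and $\overline\eta>1$. Put $\rho_0:=\sigma_0^\gamma$ and $K:=I_1:=k:=0$.

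\item[(S.1)] Pick $s^k\in\partial h(x^k)$, and let
\[
x^{k+1}:=\argmin_{x\in C}\Big\{L^{(k)}_{\rho_k}(x,u^k,v^k)+\frac{\sigma_k}2\|x-x^k\|_{Q_k}^2\Big\},\qquad d_k:=\|x^{k+1}-x^k\|.
\]

\item[(S.2)] Put $\lambda^{k+1}:=\max\{0,u^k+\rho_kc(x^{k+1})\}$ and $\mu^{k+1}:=v^k+\rho_k\ell(x^{k+1})$.

\item[(S.3)] Stop if $e^k:=\sigma_kQ_k(x^{k+1}-x^k)$, $\ell(x^{k+1})$ and $\min\{-c(x^{k+1}),\lambda^{k+1}\}$ all vanish.

\item[(S.4)] (a) If $\|\ell(x^{k+1})\|\le\theta\|\ell(x^k)\|$ and
\[
\big\|\min\{-c(x^{k+1}),u^k/\rho_k\}\big\|\le\theta\,\big\|\min\{-c(x^k),u^{k-1}/\rho_{k-1}\}\big\|,
\]
put $(\sigma_{k+1},\rho_{k+1},\epsilon_{k+1}):=(\sigma_k,\rho_k,\epsilon_k)$.

(b) Otherwise let $\eta:=\overline\eta$ if $d_k^\alpha\ge\epsilon_k$ and $\eta:=1$ if not, and put
\[
\sigma_{k+1}:=\begin{cases}\overline\eta\sigma_k&\text{if }d_k=0,\\ \max\{d_k^{-\alpha},\eta\sigma_k\}&\text{if }d_k>0,\end{cases}
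\qquad\rho_{k+1}:=\sigma_{k+1}^\gamma .
\]
Increase $K$ by one if $d_k^\alpha<\epsilon_k$. Increase $I_1$ by one if $d_k>0$ and $\sigma_{k+1}=d_k^{-\alpha}$. If now $K\ge M$ and $I_1\ge N$, put $\epsilon_{k+1}:=\beta\epsilon_k$ and reset $K$ and $I_1$ to zero. If not, put $\epsilon_{k+1}:=\epsilon_k$.

\item[(S.5)] With $I:=\{i\mid c_i(x^{k+1})>0\}$, put $u_i^{k+1}:=u_i^k$ for $i\notin I$ and
\[
u_I^{k+1}:=\frac{(u_I^k)^Tc_I(x^{k+1})}{\|c_I(x^{k+1})\|^2}\,c_I(x^{k+1}),\qquad
v^{k+1}:=\frac{(v^k)^T\ell(x^{k+1})}{\|\ell(x^{k+1})\|^2}\,\ell(x^{k+1}).
\]
The first formula is void if $I=\emptyset$. The second is replaced by $v^{k+1}:=v^k$ if $\ell(x^{k+1})=0$.

\item[(S.6)] Increase $k$ by one and return to (S.1).
\end{itemize}
\end{algorithm}

For $k=0$ the quotient $u^{-1}/\rho_{-1}$ in (S.4) is not specified, and we allow either branch. As in~\cite{KN}, the convergence theory concerns runs that do not stop. By construction, $u^k\ge0$, $\rho_k=\sigma_k^\gamma$ and $\sigma_{k+1}\ge\sigma_k$ for all $k$. In particular, $\{\sigma_k\}$ and $\{\rho_k\}$ are either both bounded or both tend to infinity.

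We collect the multipliers as $y^k:=(\lambda^k,\mu^k)$ and $w^k:=(u^k,v^k)$, and define the \emph{residual}
\[
r^{k+1}:=\big(\max\{c(x^{k+1}),-u^k/\rho_k\},\ \ell(x^{k+1})\big)\in\R^{m+p}.
\]
The test in (S.4)(a) implies $\|r^{k+1}\|\le\theta\|r^k\|$ for $k\ge1$, and (S.2) becomes
\begin{equation}\label{eq:y}
y^{k+1}=w^k+\rho_kr^{k+1}.
\end{equation}
For $k\ge1$, the pair $(x^k,r^k)$ lies in the closed convex set
\[
D:=\big\{(x,r)\ \big|\ x\in C,\ r=(z,\ell(x))\text{ for some }z\ge c(x)\big\}.
\]
Note that $x\in X$ if and only if $(x,0)\in D$. Our first lemma rewrites the subproblem as a problem over $D$.

\begin{lemma}\label{lem:subproblem}
The pair $(x^{k+1},r^{k+1})$ minimizes
\[
\phi_k(x,r):=f_k(x)+(w^k)^Tr+\frac{\rho_k}2\|r\|^2+\frac{\sigma_k}2\|x-x^k\|_{Q_k}^2
\]
over $D$. Consequently,
\begin{equation}\label{eq:VI}
(y^{k+1})^T(r^{k+1}-r)\le g(x)-g(x^{k+1})+(e^k-s^k)^T(x-x^{k+1})\qquad\forall(x,r)\in D.
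\end{equation}
\end{lemma}

\begin{proof}
For fixed $x\in C$, the function
\[
z\mapsto (u^k)^Tz+\frac{\rho_k}2\|z\|^2=\frac1{2\rho_k}\big(\|u^k+\rho_kz\|^2-\|u^k\|^2\big)
\]
attains its minimum over $z\ge c(x)$ at $z=\max\{c(x),-u^k/\rho_k\}$. At this point, $u^k+\rho_kz=\max\{0,u^k+\rho_kc(x)\}$. Minimizing $\phi_k$ with respect to $r$ thus gives the objective function of (S.1), which proves the first claim. Inequality~\eqref{eq:VI} is~\eqref{eq:firstorder} on $S=D$ with $\psi=g$ and $q=\phi_k-g$. Indeed, by~\eqref{eq:y}, $\nabla q(x^{k+1},r^{k+1})=(e^k-s^k,y^{k+1})$.
\end{proof}

Next we show that the steps vanish. All we need to know about (S.4) here is that $\rho_k$ is nondecreasing and that $\sigma_k/\rho_k\ge\sigma_0^{1-\gamma}$.

\begin{lemma}\label{lem:descent}
If $\{x^k\}$ is bounded, then $\{r^k\}$ and $\{w^k\}$ are bounded and $d_k\to0$.
\end{lemma}

\begin{proof}
Since $u^k\ge0$, we have $c_i(x^{k+1})\le r_i^{k+1}\le\max\{c_i(x^{k+1}),0\}$ for $i\le m$. Hence $\{r^k\}$ is bounded, and $r_I^{k+1}=c_I(x^{k+1})$ for the set $I$ in (S.5). Each block of $w^k$ that (S.5) changes is therefore projected orthogonally onto the line spanned by the same block of $r^{k+1}$. This gives
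\begin{equation}\label{eq:w}
\|w^{k+1}\|\le\|w^k\|\qquad\text{and}\qquad(w^{k+1})^Tr^{k+1}=(w^k)^Tr^{k+1},
\end{equation}
the counterpart of \cite[Lemma~3.3]{KN}. So $\{w^k\}$ is bounded, and for a suitable constant $\kappa$ the sequence
\[
a_k:=f(x^k)+(w^k)^Tr^k+\kappa,\qquad k\ge1,
\]
is bounded and nonnegative.

Let $k\ge1$. Lemma~\ref{lem:subproblem} gives $\phi_k(x^{k+1},r^{k+1})\le\phi_k(x^k,r^k)$. Using $f_k\ge f$, $f_k(x^k)=f(x^k)$ and~\eqref{eq:w}, we obtain
\[
a_{k+1}+\frac{\rho_k}2\|r^{k+1}\|^2+\frac{\underline\lambda\sigma_k}2d_k^2\le a_k+\frac{\rho_k}2\|r^k\|^2 .
\]
Divide by $\rho_k$ and use $a_{k+1}/\rho_{k+1}\le a_{k+1}/\rho_k$ to get
\begin{equation}\label{eq:V}
V_{k+1}+\frac{\underline\lambda\sigma_0^{1-\gamma}}2d_k^2\le V_k,\qquad\text{where }V_k:=\frac{a_k}{\rho_k}+\frac12\|r^k\|^2\ge0 .
\end{equation}
Summing over $k$ yields $\sum_kd_k^2<\infty$.
\end{proof}

We turn to the parameter update. Let
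\[
\Lambda:=\{k\in\N_0\mid\sigma_kd_k^\alpha\le1\}.
\]
On this set we have the estimate used in Step~2 of the convergence proof in~\cite{KN}:
\begin{equation}\label{eq:e}
\|e^k\|\le\overline\lambda\sigma_kd_k\le\overline\lambda d_k^{1-\alpha}\qquad\forall k\in\Lambda .
\end{equation}
The next proof uses that $\sigma_k$ stops changing once $I_1$ stalls and the steps are short. This observation also occurs in the last case of \cite[proof of Lemma~3.5]{KN}.

\begin{lemma}\label{lem:parameters}
If $\{x^k\}$ is bounded, then $\Lambda$ is infinite. If $\{\sigma_k\}$ is bounded as well, then $\Lambda$ contains all large $k$, and $r^k\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:descent}, $d_k\to0$. Suppose that $\Lambda$ is finite. For large $k$ we then have $d_k>0$ and $d_k^{-\alpha}<\sigma_k\le\sigma_{k+1}$, so $I_1$ is no longer increased. Each reduction of $\epsilon_k$ requires $I_1\ge N\ge1$ and resets $I_1$ to zero. Hence $\epsilon_k$ is eventually a positive constant, and $d_k^\alpha<\epsilon_k$ for large $k$. From then on, (S.4)(b) uses $\eta=1$, and both branches of (S.4) give $\sigma_{k+1}=\sigma_k$. Thus $\sigma_kd_k^\alpha\to0$, which contradicts the finiteness of $\Lambda$.

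Now let $\{\sigma_k\}$ be bounded. Then $\sigma_kd_k^\alpha\to0$, so $\Lambda$ contains all large $k$. Every visit to (S.4)(b) gives $\sigma_{k+1}=\overline\eta\sigma_k$ or $\sigma_{k+1}\ge d_k^{-\alpha}$. As $\{\sigma_k\}$ is nondecreasing and bounded and $d_k\to0$, each of these happens only finitely often. Hence $\|r^{k+1}\|\le\theta\|r^k\|$ for large $k$, and $r^k\to0$.
\end{proof}

For unbounded parameters, the theorem uses the following condition from~\cite{KN}.

\begin{definition}
The \emph{modified Slater constraint qualification} (mSCQ) holds if $0\in\interior\ell(C)$ and some $\widetilde x\in C$ satisfies $\ell(\widetilde x)=0$ and $c_i(\widetilde x)<0$ for all $i$.
\end{definition}

We only need that, under mSCQ, residuals can point in every direction. This is a form of Robinson's regularity condition~\cite{Robinson1976}.

\begin{lemma}\label{lem:slater}
Under mSCQ, for each $r\in\R^{m+p}$ there are $\tau>0$ and $x\in C$ with $(x,\tau r)\in D$.
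\end{lemma}

\begin{proof}
Write $r=(z,z')\in\R^m\times\R^p$, and choose $\delta>0$ and $\widehat x\in C$ with $\ell(\widehat x)=\delta z'$. For $t\in(0,1)$, the point $x_t:=(1-t)\widetilde x+t\widehat x\in C$ satisfies $\ell(x_t)=t\delta z'$. As $t\downarrow0$, the vector $c(x_t)-t\delta z$ tends to $c(\widetilde x)$, whose entries are negative. So $(x_t,t\delta r)\in D$ for small $t>0$.
\end{proof}

We can now prove the main theorem of~\cite{KN}.

\begin{theorem}[Kanzow and Neder]\label{thm:main}
Let $X\ne\emptyset$, and let the sequence $\{x^k\}$ generated by Algorithm~\ref{alg} be bounded.
\begin{itemize}
\item[(i)] Suppose that $\{\sigma_k\}$, or equivalently $\{\rho_k\}$, is bounded. Then, for every accumulation point $x^*$ of $\{x^k\}$, some subsequence of $\{(x^k,\lambda^k,\mu^k)\}$ converges to a generalized KKT~point $(x^*,\lambda^*,\mu^*)$ of~\eqref{eq:P}.
\item[(ii)] Suppose that $\sigma_k\to\infty$, or equivalently $\rho_k\to\infty$. Then $\{x^k\}$ has a feasible accumulation point $x^*$ such that, if mSCQ holds, some subsequence of $\{(x^k,\lambda^k,\mu^k)\}$ converges to a generalized KKT~point $(x^*,\lambda^*,\mu^*)$ of~\eqref{eq:P}.
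\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:parameters}, there are an infinite set $J\subseteq\Lambda$ and a point $x^*$ with $x^{k+1}\to_Jx^*$. In case~(i), every accumulation point arises in this way. Since $d_k\to0$, we also have $x^k\to_Jx^*$, and $e^k\to_J0$ by~\eqref{eq:e}. By Theorem~\ref{thm:basics}(i), we may shrink $J$ so that $s^k\to_Js^*\in\partial h(x^*)$. For each fixed $x$, the right-hand side of~\eqref{eq:VI} then converges along $J$ to
\[
\Delta(x):=g(x)-g(x^*)-(s^*)^T(x-x^*).
\]

\emph{Step 1: Feasibility.} We claim that $r^{k+1}\to_J0$. In case~(i), this is part of Lemma~\ref{lem:parameters}. In case~(ii), insert $(x,0)$ with $x\in X$ into~\eqref{eq:VI}. This shows that
\begin{equation}\label{eq:yr}
(y^{k+1})^Tr^{k+1}=(w^k)^Tr^{k+1}+\rho_k\|r^{k+1}\|^2
\end{equation}
is bounded above on $J$. The claim follows because $(w^k)^Tr^{k+1}$ is bounded and $\rho_k\to\infty$. As $D$ is closed, we get $(x^*,0)\in D$, that is, $x^*\in X$.

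In both cases, identity~\eqref{eq:yr} gives $(y^{k+1})^Tr^{k+1}\ge(w^k)^Tr^{k+1}\to_J0$. Therefore~\eqref{eq:VI} implies
\begin{equation}\label{eq:limit}
\liminf_{k\to_J\infty}\,(y^{k+1})^Tr\ge-\Delta(x)\qquad\forall(x,r)\in D.
\end{equation}

\emph{Step 2: Bounded multipliers.} In case~(i), $\{y^{k+1}\}$ is bounded by~\eqref{eq:y} and Lemma~\ref{lem:descent}. In case~(ii), assume mSCQ from now on. By Lemma~\ref{lem:slater} and~\eqref{eq:limit}, $(y^{k+1})^Tr$ is bounded below on $J$ for every $r\in\R^{m+p}$. Taking for $r$ the coordinate vectors and their negatives shows that $\{y^{k+1}\}_{k\in J}$ is bounded. In both cases, we may shrink $J$ so that $y^{k+1}\to_J(\lambda^*,\mu^*)$, and $\lambda^*\ge0$ by (S.2).

\emph{Step 3: The KKT conditions.} With $r=(c(x),\ell(x))$, inequality~\eqref{eq:limit} reads
\[
\Delta(x)+(\lambda^*)^Tc(x)+(\mu^*)^T\ell(x)\ge0\qquad\forall x\in C.
\]
At $x=x^*$, the left-hand side equals $\sum_i\lambda_i^*c_i(x^*)$, a sum of nonpositive terms. So all these terms vanish, and $x^*$ minimizes the left-hand side over $C$. Theorem~\ref{thm:basics}(ii) now gives
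\[
s^*\in\partial g(x^*)+\{A^T\mu^*\}+\sum_{i=1}^m\lambda_i^*\partial c_i(x^*)+N_C(x^*).
\]
Since $s^*\in\partial h(x^*)$, condition~\eqref{eq:KKT} holds. The required subsequence has the index set $\{k+1\mid k\in J\}$.
\end{proof}

The proof gives two further conclusions that are not stated in~\cite{KN}. Neither needs a constraint qualification.

\begin{corollary}
If $X\ne\emptyset$ and $\{x^k\}$ is bounded, then every accumulation point of $\{x^k\}$ is feasible, and at least one is critical for~\eqref{eq:P}.
\end{corollary}

\begin{proof}
Since $D$ is closed, feasibility follows once $r^k\to0$. For bounded $\{\rho_k\}$, this is Lemma~\ref{lem:parameters}. Otherwise $a_k/\rho_k\to0$, while $\{V_k\}$ converges by~\eqref{eq:V}. So $\{\|r^k\|\}$ converges, and its limit is zero by Step~1 above.

Now let $x^*$ be the point from the preceding proof. Taking $r=0$ in~\eqref{eq:limit} gives $\Delta(x)\ge0=\Delta(x^*)$ for all $x\in X$. Theorem~\ref{thm:basics}(ii) yields $s^*\in\partial g(x^*)+N_X(x^*)$, so $x^*$ is critical.
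\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have proved the convergence theorem for psALMDC under its original assumptions, using only textbook facts about finite convex functions. Two inequalities account for the simplification.

The first is the descent estimate~\eqref{eq:V}, which remains valid when the penalty parameter increases. It replaces the three places in~\cite{KN} where the steps are shown to vanish: one in the analysis of the parameter update and one in each part of the theorem. Because it is available from the start, the nested case distinction is no longer needed.

The second is the variational inequality~\eqref{eq:VI}, which can be tested directly at feasible points and at points near a Slater point. This removes the rescaled limits, the subgradient sequences for $g$ and the $c_i$, the nonsmooth chain rule and the two auxiliary constraint qualifications. Both parts of the theorem share one derivation of the KKT~conditions.

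The details of (S.5) enter only through $u^k\ge0$ and~\eqref{eq:w}. The threshold $\epsilon_k$ and the counters enter only through Lemma~\ref{lem:parameters}, and the value of $K$ is never used. This may help in designing variants of the method with simpler update rules.

\end{document}
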